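# On the Generalization Ability of Masked Pretraining on Unmasked Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A masked autoencoder is pre-trained on partial inputs and then used on complete ones. The generalization theorem of Deng, Hong, Zhou and Mahdavi (2024) pays for this change with a total variation distance, which is close to one under masking and makes the bound vacuous. We remove this term for deep networks and transformers with analytic activations, with constants independent of the width and of the number of patches. Suppose hidden patches are dropped independently, at one of $m$ rates. Then an error $\epsilon$ on masked inputs becomes essentially $\epsilon^{2m/(2m+1)}$ on complete inputs, and this exponent is optimal. It equals $2/3$ for a single rate and rises to $1$ for a continuously distributed rate. If hidden patches are zeroed instead, the optimal exponent for finitely many rates has order $1/\log K$, where $K$ is the number of patches. Masks of a fixed size can leave an error even after perfect pre-training. Finally, an extrapolated encoder attains the same transfer rates with no smoothness assumption on the learned representation.

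## 1 Introduction

Unsupervised pre-training fits an encoder $\hat h$ to transformed unlabeled data. A head $\hat f$ is then fitted to $n$ labeled examples. Deng et al. (2024, Theorem 1) bound the downstream excess risk of this pipeline, with probability $1-\nu$, by

$$
C_\beta\mathcal E_{\mathcal U}^{\beta}+4B_\phi\|\mathcal T-\mathcal U_{\mathcal X}\|_{\rm TV}+4G_\phi\mathfrak R_{\widehat{\mathcal T}}(\mathcal F\circ\hat h)+4B_\phi\sqrt{\tfrac{\log(1/\nu)}n}+\min_f\mathcal E_{\mathcal T}(f,h^*).\tag{1}
$$

Here $\mathcal E_{\mathcal U}$ is the pre-training excess risk, $\mathcal T$ is the downstream input law, and $\mathcal U_{\mathcal X}$ is the law of the *transformed* pre-training inputs.

The applications of (1) are inpainting and masked autoencoding. If downstream inputs have no missing or zero patches, the total variation distance is at least the probability that some patch is hidden. The bound then exceeds the range $B_\phi$ of the loss, even when both stages use the same image distribution. A change of measure costs a factor $q^{-K}$ when each of $K$ patches is visible with probability $q$. We determine what should replace this term.

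**Contributions.**

- (Theory) We prove a bound that implies (1) and, for regular predictors, replaces its first two terms by the quantities in the table below. We also prove matching lower bounds, including one for general laws of the mask size (Section 4).
- (Applications) We verify the hypotheses for the context encoders and transformers of Deng et al. with activations such as GELU, SiLU and tanh (Section 5).
- (Algorithm) We give a signed average over masks that requires regularity only of the reference predictor (Section 6).

| Mask law | Hidden patches dropped | Hidden patches zeroed |
|---|---|---|
| $m$ fixed sizes | $\epsilon+K^{-m}$ | constant error is possible |
| independent, $m$ rates | $\epsilon^{2m/(2m+1)}$ | $\epsilon^{\Theta(1/\log K)}$ |
| independent, continuous rate | $\epsilon$ | $\epsilon^{\Theta(1)}$ |

In the table, $\epsilon$ is the transfer error on masked inputs and both stages share the raw distribution. The last two entries of the middle column omit a term that decays faster than every power of $K$.

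## 2 Additional Related Works

**Theory of pre-training.** Tripuraneni et al. (2020) and Ge et al. (2023) prove transfer bounds under task diversity and informativeness conditions. Tinati and Tu (2026) find the exact limiting risk in fixed models that are identifiable up to symmetry. For masking, Zhang et al. (2022) and Zhai et al. (2024) use predictors built from masked views. The augmentation complexity in the latter work can be exponential in the input dimension. Medina Moreira et al. (2026) probe unmasked features of a single-unit autoencoder in a spiked model. To our knowledge, no earlier work gives a vanishing masked-to-unmasked bound for deep encoders that is uniform in $K$, or the exponents above.

**Extrapolation.** Our modulus is a pointwise relative of the moduli of transfer of Hanneke and Kpotufe (2024). Closest in spirit are Kalavasis et al. (2024), who go beyond density ratios for low-degree polynomials. Their inequalities concern continuous laws or a uniform target on the cube, whereas our target is a single vertex of the cube of masks. Bohbot et al. (2025) and Boursier and Boyer (2025) bound the effect of sampling tokens on attention. Such bounds leave an additive error that more pre-training does not reduce. Izzo et al. (2025) bound the training length needed for length generalization.

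**Techniques.** Extrapolation in the inverse sample size is the idea of the generalized jackknife (Schucany et al., 1971). See Jiao and Han (2017), Koltchinskii (2022) and Chassagneux et al. (2022) for modern expansions. We prove a version of all orders for sampling without replacement. Trading interpolation error against noise amplification is standard in analytic continuation (Demanet and Townsend, 2019). Viewing attention as a map of measures is also standard (Sander et al., 2022).

## 3 A Formal Framework

We use the setting of Deng et al. and, like them, assume that minima are attained.

**Unsupervised pre-training.** A raw input $x\sim\mathcal D$ is randomly transformed into a pair $(\tilde z,\tilde y)\sim\mathcal U$, where $\tilde z=T_1(x)$ has law $\mathcal U_{\mathcal X}$. From $N$ such pairs one learns a decoder $\hat g\in\mathcal G$ and an encoder $\hat h\in\mathcal H$. Let $(g^*,h^*)$ minimize the population pre-training loss, and let $\mathcal E_{\mathcal U}$ be the excess loss of $(\hat g,\hat h)$.

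**Supervised fine-tuning.** Heads $f\in\mathcal F$ are real valued. The loss $\phi$ takes values in $[0,B_\phi]$ and is $G_\phi$-Lipschitz in its first argument. For a labeling function $y$, put

$$
\mathcal R_{\mathcal P}(f\circ h)=\mathbb E_{x\sim\mathcal P}\,\phi(f(h(x)),y(x)),\qquad
\mathcal E_{\mathcal T}(f,h)=\mathcal R_{\mathcal T}(f\circ h)-\min_{\mathcal F\circ\mathcal H}\mathcal R_{\mathcal T}.
$$

The head $\hat f$ minimizes the empirical risk on a sample $\widehat{\mathcal T}$ of $n$ labeled draws from $\mathcal T$, independent of pre-training. We write $\mathfrak R_{\widehat{\mathcal T}}$ for empirical Rademacher complexity.

**Masking.** An input $x=(x_1,\dots,x_K)$ has $K\ge2$ patches. Independently of $x$, draw a size from a law $\pi$, and then a uniform visible set $S\subseteq[K]$ of that size. Let $T_1(x)=x_S$.

Under *dropping*, $x_S$ lists only the visible patches, as in He et al. (2022). Positional embeddings may be part of the patches. Under *zeroing*, hidden patches are replaced by zero, which preserves the input shape as in Deng et al.

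Fix $0<q_1<\dots<q_m<1$. We single out three mask laws.

- *$m$ sizes:* $|S|=\lceil q_lK\rceil$, with $l$ uniform in $[m]$.
- *$m$ rates:* draw $l$ uniformly, and keep each patch independently with probability $q_l$.
- *Continuous rate:* do the same with a probability drawn uniformly from $[q_1,q_2]$.

## 4 On the Utility of Masked Representation Learning

Fix any reference head $f^*\in\mathcal F$, for instance the best head for $h^*$.

**Definition 1 (Transfer errors).**

$$
\epsilon_0=\min_f\mathcal R_{\mathcal U_{\mathcal X}}(f\circ\hat h)-\min_f\mathcal R_{\mathcal U_{\mathcal X}}(f\circ h^*),\qquad
\epsilon_1=\min_f\mathbb E_{\mathcal U_{\mathcal X}}|f\circ\hat h-f^*\circ h^*|.
$$

The hypothesis of (1) is $\epsilon_0\le C_\beta\mathcal E_{\mathcal U}^\beta$. (The displayed definition in Deng et al. has $\mathcal R_{\mathcal T}$, but their proof and both applications use $\mathcal R_{\mathcal U_{\mathcal X}}$.) The error $\epsilon_1$ is the same quantity for the absolute loss and the labeling function $f^*\circ h^*$. Lemma 1 bounds it in their applications.

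**Definition 2 (Modulus).** A concave nondecreasing function $\omega\ge0$ is a *modulus* for $\psi$ if, for every raw input $x$,
$$|\psi(x)|\le\omega\big(\mathbb E[\,|\psi(T_1(x))|\mid x]\big).$$

For $\lambda\ge1$, let $d_\lambda(\mathcal T,\mathcal D)=\sup_A\{\mathcal T(A)-\lambda\mathcal D(A)\}$. This compares *raw* distributions. It is at most their total variation distance, and it vanishes when $\mathcal T\le\lambda\mathcal D$.

**Theorem 1.** With probability at least $1-\nu$,

$$
\mathcal E_{\mathcal T}(\hat f,\hat h)\le\Xi+2G_\phi\mathfrak R_{\widehat{\mathcal T}}(\mathcal F\circ\hat h)+3B_\phi\sqrt{\tfrac{\log(1/\nu)}n}+\mathcal E_{\mathcal T}(f^*,h^*),
$$

where $\Xi\le\epsilon_0+2B_\phi\|\mathcal T-\mathcal U_{\mathcal X}\|_{\rm TV}$. If $\omega$ is a modulus for every $f\circ\hat h-f^*\circ h^*$ with $f\in\mathcal F$, then also

$$
\Xi\le G_\phi\,\omega(\lambda\epsilon_1)+B_\phi\,d_\lambda(\mathcal T,\mathcal D)\qquad\text{for all }\lambda\ge1.\tag{2}
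$$

The proof is in Appendix B. The first bound on $\Xi$ recovers (1) with smaller constants. The second is an elementary reduction, and the main work is to find $\omega$. Let $\Sigma_K$ be the probability simplex in $\mathbb R^K$.

**Definition 3 (Regularity).** Let $0<\rho\le1$. A real function $\psi$ is *$(M,\rho)$-regular* if for each raw input $x$ there is a holomorphic function $\Phi$, with $|\Phi|\le M$, as follows.

- Under dropping, $\Phi$ is defined on $\{\mu\in\mathbb C^K:\operatorname{dist}_{\ell_1}(\mu,\Sigma_K)<\rho\}$, and $\psi(x_S)=\Phi(\mathbf 1_S/|S|)$ for $S\neq\emptyset$.
- Under zeroing, $\Phi$ is defined on $\{w\in\mathbb C^K:\operatorname{dist}_{\ell_2}(w,[0,1]^K)<\rho\sqrt K\}$, and $\psi(x_S)=\Phi(\mathbf 1_S)$ for $S\ne\emptyset$.

To treat a general size law $\pi$ supported in $[q_1K,q_2K]$, set $\Lambda_0=0$ and

$$
\Lambda_j=\sup\big\{|P(1/K)|:\ \deg P<j,\ \mathbb E|P(1/|S|)|\le1\big\},\qquad
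\omega_{\pi,r}(\epsilon)=\min_{0\le j\le r}\big(\Lambda_j\epsilon+K^{-j}\big).
$$

Here $P$ ranges over real polynomials, and terms with $\Lambda_j=\infty$ are omitted from the minimum.

**Theorem 2 (From masked to complete inputs).** Let $\psi$ be $(M,\rho)$-regular and let $r\ge1$ be an integer. The following are moduli for $\psi$. The constants $C,c>0$ depend only on $M,\rho,r,\gamma$ and the $q_l$.

(a) *Dropping, $m$ rates.* With $\gamma_*=2m/(2m+1)$ and any $0<\gamma<\gamma_*$, both
$$C(\epsilon^{\gamma_*}+K^{-r})\qquad\text{and}\qquad C(\epsilon^{\gamma}+e^{-cK}\epsilon^c).$$

(b) *Dropping, continuous rate.* The same two functions with $\gamma_*=1$.

(c) *Dropping, $m$ sizes.* $C(\epsilon+K^{-m})$.

(d) *Dropping, any $\pi$ supported in $[q_1K,q_2K]$.* $C\omega_{\pi,r}(\epsilon)$.

(e) *Zeroing.* $C\epsilon^{c/\log K}$ for $m$ rates, and $C\epsilon^c$ for a continuous rate.

The proof is in Appendix C. To see where $2/3$ comes from, note that independent masking makes $1/|S|$ fluctuate on the scale $K^{-3/2}$. Its distance from the target value $1/K$ has order $K^{-1}=(K^{-3/2})^{2/3}$. The theorem shows that higher-order dependence on the mask does not worsen this exponent.

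**Theorem 3 (Optimality).** For all large $K$ and each case below, there is an instance with $\mathcal T=\mathcal D$, $\mathcal E_{\mathcal T}(f^*,h^*)=0$ and $\epsilon_1\le\sqrt{\mathcal E_{\mathcal U}}$. Its predictors are regular with constants independent of $K$, and $\mathcal E_{\min}=\min_f\mathcal E_{\mathcal T}(f,\hat h)$ satisfies the following.

(a) *Dropping, $m$ rates:* $\sqrt{\mathcal E_{\mathcal U}}\le CK^{-m-1/2}$ and $\mathcal E_{\min}\ge cK^{-m}$.

(b) *Dropping, continuous rate:* $\sqrt{\mathcal E_{\mathcal U}}\le\epsilon$ and $\mathcal E_{\min}\ge\epsilon/2$, for any prescribed $\epsilon\in[0,1]$.

(c) *Dropping, $m$ sizes:* $\mathcal E_{\mathcal U}=0$ and $\mathcal E_{\min}\ge cK^{-m}$.

(d) *Dropping, any $\pi$ supported in $[q_1K,q_2K]$:* $\epsilon_1\le\epsilon$ and $\mathcal E_{\min}\ge c\,\omega_{\pi,r}(\epsilon)$, for any prescribed $\epsilon\ge K^{-r}$.

(e) *Zeroing:* $\mathcal E_{\min}\ge c$, while $\mathcal E_{\mathcal U}\le1/K$ for $m$ rates and $\mathcal E_{\mathcal U}=0$ for $m$ sizes.

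In (a)–(d) the encoders are transformers with an attention sink, as defined in Section 5.2.

The proof is in Appendix E. Thus the exponent $\gamma_*$ cannot be increased, and the modulus in (d) is exact up to constants for $\epsilon\ge K^{-r}$. Under zeroing with $m$ rates, a modulus $C\epsilon^{\theta_K}$ requires $\theta_K=O(1/\log K)$. This gap between the two modes is consistent with the finding of He et al. (2022) that mask tokens in the encoder harm linear probing.

## 5 The Power of Masked Representation Learning

We first bound $\epsilon_1$.

**Lemma 1.** Suppose pre-training uses the squared loss and $g^*(h^*(\tilde z))=\mathbb E[\tilde y\mid\tilde z]$. Suppose also that $f^*=v\circ g^*$ and $v\circ\hat g\in\mathcal F$ for some $C_v$-Lipschitz function $v$. Then $\epsilon_1\le C_v\sqrt{\mathcal E_{\mathcal U}}$.

For an injective linear decoder $W^*$ and a linear head $\theta^*$, take $v(z)=\theta^{*\top}(W^*)^\dagger z$. If the decoder acts on each patch, pool this over the patches. Realizability, injectivity and a large enough head radius are also the conditions used to prove Lemmas 1 and 2 of Deng et al.

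From now on, the activation $\sigma$ is real on $\mathbb R$, vanishes at $0$, and is holomorphic with bounded derivative on the strip $|\operatorname{Im}z|<1$. GELU, SiLU and tanh qualify. All weight matrices and head vectors have operator norm at most $W$.

### 5.1 Pre-training with a context encoder

**The setting.** The patches satisfy $\|x_i\|\le R/\sqrt K$, and the predictors are $\theta^\top\sigma(W_L\cdots\sigma(W_1x))$.

**Lemma 2.** These predictors are $(M,\rho)$-regular under zeroing, with $M,\rho$ depending only on $L,W,R,\sigma$.

### 5.2 Pre-training with a masked transformer

**The setting.** The tokens satisfy $\|x_i\|\le R$. Each of $L$ layers has its own weights and maps $x_i$ to $x_i'$ by

$$
z_i=x_i+\frac{\sum_je^{x_i^\top Qx_j}Vx_j}{\xi+\sum_je^{x_i^\top Qx_j}},\qquad x_i'=z_i+W_2\sigma(W_1z_i).\tag{3}
$$

The choice $\xi=0$ gives the layer of Deng et al., and $\xi=1$ adds an attention sink. The predictor is a linear function of the average final token. Sum pooling corresponds to rescaling the head.

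**Lemma 3.** For $\xi\in\{0,1\}$, these predictors are $(M,\rho)$-regular under both dropping and zeroing, with $M,\rho$ depending only on $L,W,R,\sigma$.

**Generalization bound.** The three lemmas give one guarantee for both architectures.

**Theorem 4.** Assume the hypotheses of Lemma 1 and of Lemma 2 or 3, and let $\mathcal T\le\lambda\mathcal D$. Suppose $\|\tilde y\|\le1$ and $\|g\circ h\|\le1$ on $\mathcal G\circ\mathcal H$, and that this class has a $1/N$-net of size $\mathcal N$ in the uniform norm. Let $(\hat g,\hat h)$ minimize the empirical pre-training loss. Then, with probability at least $1-\nu$,

$$
\mathcal E_{\mathcal T}(\hat f,\hat h)\le G_\phi\,\omega\Big(C\lambda C_v\sqrt{\tfrac{\log(2\mathcal N/\nu)}N}\Big)+C(G_\phi+B_\phi)\sqrt{\tfrac{\log(2/\nu)}n}+\mathcal E_{\mathcal T}(f^*,h^*).
$$

Here $\omega$ is the applicable modulus from Theorem 2, and $C$ depends only on $L,W,R,\sigma$.

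The proofs for this section are in Appendix D. For example, dropping at a single rate gives a leading pre-training term $(\log\mathcal N/N)^{1/3}$. A continuous rate improves it to $(\log\mathcal N/N)^{1/2}$.

## 6 Effective Learning via Mask Extrapolation

Theorem 2 needs some condition on $\hat h$, since an arbitrary encoder can be altered on complete inputs alone. We can avoid the condition by changing how the encoder is evaluated. For real weights $w_k$ with $w_0=0$, define
$$\bar h(x)=\mathbb E_S\big[w_{|S|}\,\hat h(x_S)\big].$$

**Theorem 5.** Let the heads be linear, let $f^*\circ h^*$ be $(M,\rho)$-regular, and let $\hat h$ be any vector-valued encoder. Take a modulus $\omega$ from Theorem 2, a number $\lambda\ge1$, and $\bar\epsilon>0$ with $\epsilon_1\le\bar\epsilon$. There are weights, depending only on the masking scheme and on $M,\rho,\omega,\lambda\bar\epsilon$, such that fine-tuning on $\bar h$ gives, with probability at least $1-\nu$,

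$$
\mathcal E_{\mathcal T}(\hat f,\bar h)\le G_\phi\omega(\lambda\bar\epsilon)+B_\phi d_\lambda(\mathcal T,\mathcal D)+2\mathfrak R_{\widehat{\mathcal T}}(\phi\circ\mathcal F\circ\bar h)+3B_\phi\sqrt{\tfrac{\log(1/\nu)}n}+\mathcal E_{\mathcal T}(f^*,h^*).
$$

The proof is in Appendix F. The weights may be large. However, for monotone margin losses and $d$-dimensional features, the usual VC bound makes the complexity term $O(B_\phi\sqrt{d/n})$ whatever their size.

## 7 Conclusion

For regular networks, the cost of moving from masked to complete inputs is set by the law of the mask size and by how hidden patches are represented. Under independent masking, this cost vanishes with the pre-training error. Our constants grow quickly with depth and weight norms, and the exponents under zeroing are determined only up to constant factors. Other transformations and end-to-end fine-tuning are not treated here.

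---

**Organization.** Appendix A collects classical tools. Appendices B and C prove Theorems 1 and 2. Appendix D treats the two architectures, Appendix E the lower bounds, and Appendix F the extrapolated encoder.

## A Basic Inequalities

**Interpolation.** Write $a[t_0,\dots,t_j]$ for a divided difference. If $P$ has degree below $j$ and interpolates $a$ at $t_1,\dots,t_j$, then at any other point $t$,

$$a(t)-P(t)=a[t_1,\dots,t_j,t]\prod_i(t-t_i).\tag{4}$$

On a finite real grid, every divided difference of order $j$ is a convex combination of those at $j+1$ consecutive grid points (a fact due to Popoviciu). Indeed, if $t_0<\dots<t_j$ skips a grid point $t$, then
$$(t_j-t_0)\,a[t_0,\dots,t_j]=(t-t_0)\,a[t_0,\dots,t_{j-1},t]+(t_j-t)\,a[t,t_1,\dots,t_j],$$
and we induct on the span.

If $k_1,\dots,k_t$ satisfy $|k_i-k_{i'}|\ge b|i-i'|$, then

$$\sum_i\prod_{i'\ne i}\frac1{|k_i-k_{i'}|}\le\frac{(2/b)^{t-1}}{(t-1)!}\le\Big(\frac{2e}{bt}\Big)^{t-1}.\tag{5}$$

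By *$t$ blocks of length $b$* we mean $t$ runs of $b$ consecutive integers, separated by gaps of $b$ integers. Any choice of one point from each block satisfies the hypothesis of (5).

**Binomial probabilities.** For $0<k<K$,

$$\Pr(\mathrm{Bin}(K,q)=k)\ge\frac{e^{-K\,\mathrm{KL}(k/K\|q)}}{\sqrt{2K}}\ge\frac1{\sqrt{2K}}\exp\Big(-\frac{(k-qK)^2}{q(1-q)K}\Big).\tag{6}$$

The first step follows from Ash (1965, Lemma 4.7.1). The second is $\mathrm{KL}\le\chi^2$.

**Bohr's inequality (1914).** If $g(z)=\sum_ig_iz^i$ is bounded by $1$ on $|z|<3$, then $\sum_i|g_i|\le1$. In particular,

$$|(1-t)g(0)+tg(1)|\le1\qquad\text{for complex }|t|\le1.\tag{7}$$

## B Proof of the Main Generalization Theorem

Condition on pre-training. Let $f_0$ minimize $\mathcal R_{\mathcal T}(f\circ\hat h)$, and define
$$\Xi=\mathcal R_{\mathcal T}(f_0\circ\hat h)-\mathcal R_{\mathcal T}(f^*\circ h^*).$$
Then $\mathcal E_{\mathcal T}(\hat f,\hat h)=\mathrm I+\Xi+\mathcal E_{\mathcal T}(f^*,h^*)$, where $\mathrm I=\mathcal R_{\mathcal T}(\hat f\circ\hat h)-\mathcal R_{\mathcal T}(f_0\circ\hat h)$.

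**Bounding I.** Let $Z_f$ be the population risk of $f\circ\hat h$ minus its empirical risk. Then $\mathrm I\le\sup_fZ_f-Z_{f_0}$. By symmetrization, the variable
$$\sup_fZ_f-Z_{f_0}-2\mathfrak R_{\widehat{\mathcal T}}(\phi\circ\mathcal F\circ\hat h)$$
has nonpositive mean. Changing one sample changes it by at most $4B_\phi/n$. By McDiarmid's inequality it is at most $3B_\phi\sqrt{\log(1/\nu)/n}$ with probability $1-\nu$. The contraction inequality removes $\phi$ at the cost of a factor $G_\phi$.

**First bound on $\Xi$.** Replacing $\mathcal T$ by $\mathcal U_{\mathcal X}$ changes every risk by at most $B_\phi\|\mathcal T-\mathcal U_{\mathcal X}\|_{\rm TV}$. Apply this to both terms of
$$\Xi\le\min_f\mathcal R_{\mathcal T}(f\circ\hat h)-\min_f\mathcal R_{\mathcal T}(f\circ h^*).$$

**Second bound on $\Xi$.** Let $f$ attain $\epsilon_1$. Put $\psi=f\circ\hat h-f^*\circ h^*$ and $e(x)=\mathbb E[|\psi(T_1(x))|\mid x]$, so that $\mathbb E_{\mathcal D}\,e=\epsilon_1$. The measure $\mathcal T'=\mathcal T\wedge\lambda\mathcal D$ has mass $1-d_\lambda$. Hence

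$$\Xi\le\int\min\{B_\phi,G_\phi|\psi|\}\,d\mathcal T\le B_\phi d_\lambda+G_\phi\int\omega(e)\,d\mathcal T'.$$

Place the missing mass at $e=0$ and apply Jensen's inequality. The last integral is then at most $\omega(\int e\,d\mathcal T')\le\omega(\lambda\epsilon_1)$. ∎

## C Proof of Transfer from Masked to Complete Inputs

Fix $x$ and rescale so that $M=1$. Define the *profile* and its norm by

$$a(k)=\mathbb E\big[\psi(x_S)\,\big|\,|S|=k\big]\quad(1\le k\le K),\qquad\epsilon=\sum_{k\ge1}\pi(k)|a(k)|.$$

Then $a(K)=\psi(x)$, $|a|\le1$ and $\epsilon\le\min\{1,\mathbb E|\psi(x_S)|\}$. It suffices to prove $|a(K)|\le\omega(\epsilon)$. We will use that any set $I$ of positive sizes with $\pi(I)>0$ contains a point where $|a|\le\epsilon/\pi(I)$.

For the two independent mask laws, $\pi(K)\ge q_1^K$, so $|a(K)|\le q_1^{-K}\epsilon$. Together with $|a|\le1$, this settles all claims for bounded $K$, and we assume that $K$ is large. Bounding a minimum by a weighted geometric mean, we also get, for these laws and any $X\ge0$,

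$$|a(K)|\le X+Ce^{-cK}\quad\Longrightarrow\quad|a(K)|\le X+C'e^{-c'K}\epsilon^{c'}.\tag{8}$$

**Roadmap.** Under dropping, we bound the divided differences of $a$ in the variable $1/k$ (C.1) and then choose interpolation nodes (C.2). Under zeroing, we work in the variable $k$ (C.3).

### C.1 Divided differences in the inverse size

**Lemma 4.** Under dropping, regard $a(k)$ as a function of $1/k$. Its divided differences of order $j\ge1$ at sizes in $[4j/\rho,K]$ are at most $(230j/\rho^2)^j$ in absolute value.

*Proof.* By Appendix A, it suffices to treat consecutive sizes $k,k-1,\dots,k-j$. The idea is to let the inverse size be a complex variable $u$. On the hyperplane $\mathbb H=\{\mu\in\mathbb C^K:\sum_i\mu_i=1\}$, define

$$(\mathsf JF)(\mu,u)=\sum_i\mu_i\,F\Big(\frac{\mu-ue_i}{1-u},\frac u{1-u}\Big).$$

At $(\mathbf 1_S/|S|,1/|S|)$, this operator deletes a uniform element of $S$. Regard $\Phi$ as a function of $(\mu,u)$ that ignores $u$. Iterating gives

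$$\mathsf J^l\Phi(\mu,u)=\sum_{i_1,\dots,i_l}\Phi(\mu^{(l)})\prod_{t=1}^l\mu^{(t-1)}_{i_t},\qquad\mu^{(t)}=\frac{\mu-u(e_{i_1}+\dots+e_{i_t})}{1-tu}.$$

After $t$ steps the second argument is $u^{(t)}=u/(1-tu)$.

Let $\mu\in\Sigma_K$ and $|u|\le u_0:=\rho/(4j)$. For $t\le j$,
$$\|\mu^{(t)}-\mu\|_1\le\frac{2ju_0}{1-ju_0}\le\frac{2\rho}3.$$
So for $l\le j$, the function $\mathsf J^l\Phi(\mu,\cdot)$ is holomorphic near this closed disc and bounded on it by $(5/3)^l$.

The divided difference of the values $\mathsf J^l\Phi$ at the nodes $u^{(l)}$, $0\le l\le j$, is

$$F_j(\mu,u)=\sum_{l=0}^j\mathsf J^l\Phi(\mu,u)\prod_{\substack{0\le t\le j\\t\ne l}}\frac{(1-lu)(1-tu)}{(l-t)u^2}.\tag{9}$$

*The singularity at $u=0$ is removable.* The recursion for divided differences reads

$$F_0=\Phi,\qquad F_{l+1}=\frac{1-(l+1)u}{(l+1)u^2}\,(\mathsf JF_l-F_l).$$

Suppose $F$ is holomorphic near $\Sigma_K\times\{0\}$ in $\mathbb H\times\mathbb C$. Then so is $\mathsf JF$, and

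$$\mathsf JF-F=u\;d_\mu F(\mu,0)\Big[\sum_i\mu_i(\mu-e_i)\Big]+O(u^2)=O(u^2),$$

because the bracket vanishes on $\mathbb H$. By induction, each $F_l$ is holomorphic near $\Sigma_K\times\{0\}$.

*Conclusion.* Estimate (9) on $|u|=u_0$ and apply the maximum principle. For $\mu\in\Sigma_K$ and $|u|\le u_0$,

$$|F_j(\mu,u)|\le\Big(\frac53\Big)^j\Big(\frac54\Big)^{2j}\frac{2^j}{j!\,u_0^{2j}}\le\Big(\frac{230j}{\rho^2}\Big)^j.$$

Now take $u=1/k$ and $\mu=\mathbf 1_S/k$, and average over $|S|=k$. Then $u^{(l)}=1/(k-l)$, and $\mathsf J^l\Phi$ averages to $a(k-l)$. So $F_j$ averages to the required divided difference. ∎

In the variable $1/k$, the Lagrange coefficient of a node $k_i$ at the point $1/K$ is
$$\prod_{i'\ne i}\frac{(k_{i'}-K)\,k_i}{K\,(k_{i'}-k_i)}.$$
By (4) and Lemma 4, any distinct integers $k_1,\dots,k_j\in[q_1K,K)$ with $j\le\rho q_1K/4$ therefore satisfy

$$|a(K)|\le\sum_i|a(k_i)|\prod_{i'\ne i}\frac K{|k_i-k_{i'}|}+\Big(\frac{Cj}K\Big)^j.\tag{10}$$

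### C.2 Proof of Theorem 2(a)–(d)

**Nodes for $m$ rates.** Let $1\le t\le\eta K$, where $\eta>0$ is a small constant. Starting at each $\lceil q_lK\rceil$, place $t$ blocks of length $b=\lceil\sqrt{K/t}\rceil$. These blocks lie within $4\sqrt{tK}$ of $q_lK$. For small $\eta$ they lie below $K$, and blocks of different rates are at least $cK$ apart.

By (6), each block has mass at least $C^{-t}$. Choose in each block a node where $|a|\le C^t\epsilon$, and apply (10) to these $mt$ nodes. In each product, the nodes of other rates contribute at most $C^t$. By (5), the remaining factors sum, over the nodes of one rate, to at most $(2eK/(bt))^{t-1}$. Thus

$$|a(K)|\le C^t\big[(K/t)^{(t-1)/2}\epsilon+(t/K)^{mt}\big].$$

Put $\alpha=1/(2m)$, $\delta_t=(t/K)^{mt}$ and $\delta_0=1$. For a constant $C_0>1$ we obtain

$$|a(K)|\le C_0^t\big(\delta_{t-1}^{-\alpha}\epsilon+\delta_t\big),\qquad1\le t\le\eta K.\tag{11}$$

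**Nodes for a continuous rate.** Integrating (6) over an interval of rates of length $K^{-1/2}$ next to $k/K$ gives $\pi(k)\ge c/K$ on $[q_1K,q_2K]$. Place there $t$ blocks of length $\lfloor c'K/t\rfloor$. Each has mass of order at least $1/t$. By (5), the products in (10) sum to at most $C^t$. So (11) holds with $\alpha=0$ and $\delta_t=(t/K)^t$.

**Choosing the order.** In both cases $\gamma_*=1/(1+\alpha)$. Fix an integer $1\le t_0\le\eta K$. Let $t$ be the least integer in $[1,t_0]$ with $\delta_t^{1+\alpha}\le\epsilon$, or let $t=t_0$ if there is none. Then $\epsilon\le\delta_{t-1}^{1+\alpha}$, and (11) gives

$$|a(K)|\le2C_0^t\epsilon^{\gamma_*}+C_0^{t_0}\delta_{t_0}.$$

The choice $t_0=r$ gives the first modulus in (a) and (b).

For the second, take $t_0=\lfloor\eta'K\rfloor$ with $\eta'\le\min\{\eta,1/(2C_0)\}$. The last term is then at most $2^{-t_0}$. We may assume $\epsilon>0$. Since $\epsilon\le\delta_{t-1}\le\eta'^{\,t-1}$,
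$$C_0^{t-1}\le\epsilon^{-\log C_0/\log(1/\eta')}.$$
Choose $\eta'$ so that $\log C_0/\log(1/\eta')\le\gamma_*-\gamma$, and apply (8).

**Part (c).** Apply (10) at the $m$ sizes. There $|a|\le m\epsilon$, and the products are bounded by a constant.

**Part (d).** The term $j=0$ is trivial. Let $1\le j\le r$ and $\Lambda_j<\infty$, so that $\pi$ has at least $j$ atoms. Among the best $L^1(\pi)$ approximations of $a$ by polynomials of degree below $j$ in $1/k$, choose one, $P$, that agrees with $a$ at the most atoms.

Suppose there are fewer than $j$ agreements. Let $P_1$ have degree below $j$ and vanish exactly at those atoms. The error of $P+sP_1$ is affine in $s$ around $0$, up to the first new agreement. It is minimal at $0$, so it is constant on that interval. This gives a best approximation with more agreements, a contradiction.

So $P$ interpolates $a$ at $j$ atoms. Comparison with the zero polynomial gives $\mathbb E|P(1/|S|)|\le2\epsilon$. Now (4) and Lemma 4 yield $|a(K)|\le2\Lambda_j\epsilon+CK^{-j}$. ∎

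### C.3 Proof of Theorem 2(e)

Put $a(0)=\Phi(0)$, $s=\lfloor\rho^2K/10\rfloor$ and $\Delta a(k)=a(k+1)-a(k)$.

**Lemma 5.** Under zeroing, $|\Delta^ja(k)|\le\binom sj^{-1}$ for $1\le j\le s$ and $0\le k\le K-j$.

*Proof.* First let $k\le K-s$. Take disjoint sets $S,I$ of sizes $k,s$. Since $3\sqrt s<\rho\sqrt K$, the function $\Phi(\mathbf 1_S+\sum_{i\in I}z_ie_i)$ is holomorphic and bounded by $1$ for $|z_i|<3$. Apply (7) in each coordinate in turn, and average over $S$ and $I$. For $|t|\le1$ this gives

$$1\ge\Big|\sum_l\binom slt^l(1-t)^{s-l}a(k+l)\Big|=\Big|\sum_j\binom sjt^j\Delta^ja(k)\Big|.$$

Cauchy's coefficient estimate proves the claim. For $k>K-s$, apply the same argument to $\Phi(\mathbf 1-w)$ at the size $K-k-j$, which is less than $s\le K-s$. ∎

Divided differences of order $j\le s$ in the variable $k$ are therefore at most $(s-j)!/s!\le(e/s)^j$. By (4), *interpolation at $j$ nodes within distance $s/6$ of $k$ has error at most $2^{-j}$ at $k$.*

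Let $k_1=\lceil q_1K\rceil$ and $\ell=\lfloor c_0K\rfloor$. Choose the constant $c_0>0$ so that $2\ell\le s/6$ and $k_1+\ell<K$. For a continuous rate, require also $k_1+\ell\le q_2K$.

**A first interval.** For $1\le j\le\ell/2$, we claim that

$$|a|\le\Gamma^j\epsilon+2^{-j}\qquad\text{on }[k_1,k_1+\ell],$$

with $\Gamma=K^C$ for $m$ rates and $\Gamma=C$ for a continuous rate.

- For $m$ rates, interpolate at $k_1,\dots,k_1+j-1$. By (6), each node has mass at least $K^{-Cj}$. Each Lagrange coefficient is at most $K^{j-1}$ in absolute value.
- For a continuous rate, take $j$ blocks of length $\lfloor\ell/(2j)\rfloor$ in the interval. Each contains a node where $|a|\le Cj\epsilon$. By (5), the absolute Lagrange coefficients sum to at most $(8e)^j$.

Let $j_0$ be the largest integer in $[0,\ell/2]$ with $(2\Gamma)^{j_0}\epsilon\le1$. On this interval we then have $|a|\le\delta_*:=\min\{1,2^{1-j_0}\}$, where

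$$2^{-\ell}\le\delta_*\le4\epsilon^{1/\log_2(2\Gamma)}+4\cdot2^{-\ell/2}.$$

**Propagation.** Suppose $|a|\le\delta$ on $[k,k+\ell]$, with $2^{-\ell}\le\delta\le1$. Put $j=\lfloor\log_{64}(1/\delta)\rfloor$. If $j\ge1$, interpolate at $j$ nodes of this interval with spacing $\lfloor\ell/j\rfloor$. By (5), the absolute Lagrange coefficients on $[k,k+2\ell]$ sum to at most $(8e)^j\le32^j$. Hence

$$|a|\le32^j\delta+2^{-j}\le4\delta^{1/6}\qquad\text{on }[k,k+2\ell]\cap[0,K].$$

If $j=0$, the bound $|a|\le4\delta^{1/6}$ is trivial. Repeat from $k+\ell$, with $\min\{1,4\delta^{1/6}\}$ in place of $\delta$. After at most $\lceil K/\ell\rceil\le C$ rounds,

$$|a(K)|\le C\delta_*^{\,c}\le C\epsilon^{c/\log(2\Gamma)}+Ce^{-cK}.$$

Finally, (8) removes the last term. ∎

## D Proofs for Context Encoders and Transformers

**Proof of Lemma 1.** Since $g^*\circ h^*$ is the conditional mean, $\mathcal E_{\mathcal U}=\mathbb E\|\hat g\circ\hat h-g^*\circ h^*\|^2$. Take $f=v\circ\hat g$ in the definition of $\epsilon_1$ and apply the Cauchy–Schwarz inequality. ∎

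In the next two proofs, constants depend only on $L,W,R,\sigma$. Note that $\sigma$ is Lipschitz on its strip.

**Proof of Lemma 2.** Let $\Phi(w)$ be the network evaluated at $(w_1x_1,\dots,w_Kx_K)$. At $w^0\in[0,1]^K$, all activations are real and have norm at most $C$. If $\|w-w^0\|_2<\rho\sqrt K$, the input moves by at most $R\rho$. Inductively, every pre-activation moves by $O(\rho)$ in Euclidean norm. For small $\rho$, all its coordinates therefore stay in the strip. So $\Phi$ is holomorphic and bounded. ∎

**Proof of Lemma 3.** Given $\mu\in\mathbb C^K$, run (3) on all $K$ tokens with three changes. Weight the $j$th term of both sums by $\mu_j$, replace $\xi$ by $\xi\sum_j\mu_j^2$, and pool with the weights $\mu_i$. Inner products are extended bilinearly. Call the output $\Phi(\mu)$. At $\mu=\mathbf 1_S/|S|$ it equals the prediction on the dropped input $x_S$.

At $\mu^0\in\Sigma_K$, the attention weights are nonnegative and sum to at most one. So all tokens and logits are real and bounded by $C$, and all denominators are at least $e^{-C}$.

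Let $\|\mu-\mu^0\|_1<\rho$. Suppose each input token of a layer is holomorphic in $\mu$ and within $O(\rho)$ of its value at $\mu^0$. Then each logit and each exponential moves by $O(\rho)$. We have $|\sum_j\mu_j^2-\sum_j(\mu_j^0)^2|\le3\rho$ and, for any vectors $v_j,v_j^0$,

$$\Big\|\sum_j\mu_jv_j-\sum_j\mu_j^0v_j^0\Big\|\le\rho\max_j\|v_j\|+\max_j\|v_j-v_j^0\|.$$

Hence numerators and denominators move by $O(\rho)$. For small $\rho$, the denominators keep modulus at least $e^{-C}/2$. Thus $z_i$ moves by $O(\rho)$, the coordinates of $W_1z_i$ stay in the strip, and $x_i'$ moves by $O(\rho)$. Induction over the layers proves regularity under dropping.

For zeroing, apply this to the $2K$ tokens $(x_1,\dots,x_K,0,\dots,0)$ with $\mu=(w,\mathbf 1-w)/K$. Then $\|\mu-\mu^0\|_1\le2\|w-w^0\|_2/\sqrt K$, so it suffices to halve $\rho$. ∎

**Proof of Theorem 4.** Write $u^*=g^*\circ h^*$. For $u\in\mathcal G\circ\mathcal H$, let $X_u=\|u-\tilde y\|^2-\|u^*-\tilde y\|^2$. Then $|X_u|\le4\|u-u^*\|\le8$ and $\mathbb EX_u^2\le16\,\mathbb EX_u$. By Bernstein's inequality and a union bound, with probability $1-\nu/2$ every net point satisfies

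$$\mathbb EX_u\le2\widehat{\mathbb E}X_u+C\log(2\mathcal N/\nu)/N.$$

The empirical minimizer has $\widehat{\mathbb E}X_u\le0$, and moving to the net changes $X_u$ by at most $4/N$. So $\mathcal E_{\mathcal U}\le C\log(2\mathcal N/\nu)/N$.

The features and the linear heads are bounded, so $\mathfrak R_{\widehat{\mathcal T}}(\mathcal F\circ\hat h)\le C/\sqrt n$. A difference of two $(M,\rho)$-regular functions is $(2M,\rho)$-regular. Combine Lemma 1, Theorem 2 and Theorem 1, the last with failure probability $\nu/2$. ∎

## E Proof of Optimality

**A family of instances.** Let $\zeta,\zeta'$ be independent uniform signs. Every patch equals $(\zeta,\zeta')$, and both the pre-training target and the label equal $\zeta$. Given $p:[K]\to[-1,1]$, let $\mathcal H$ consist of

$$h^*(x_S)=\zeta,\qquad\hat h(x_S)=\zeta+\zeta'p(|S|).$$

Both encoders output $0$ on the empty mask, and we set $p(0)=0$. The only decoder is the identity, with squared loss. The heads are $t\mapsto\theta t$ with $|\theta|\le1$, the loss is $\min\{3,|t-y|\}$, and $f^*$ is the identity.

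Then $\mathcal E_{\mathcal T}(f^*,h^*)=0$, $\mathcal E_{\mathcal U}=\mathbb E\,p(|S|)^2$ and $\epsilon_1\le\mathbb E|p(|S|)|$. Moreover,

$$\mathcal E_{\min}=\min_{|\theta|\le1}\max\{1-\theta,\ |\theta p(K)|\}\ge|p(K)|/2.\tag{12}$$

**Realization by transformers.** For real $k_l\ge1$, consider the layer (3) with $\xi=1$, $Q=W_1=W_2=0$ and $V=\operatorname{diag}(0,-1-1/k_l)$. On $k$ equal tokens, it multiplies the second coordinate by $(k_l-k)/(k_l(k+1))$. Stacking such layers and reading out with $(1,\tau)$ realizes $\hat h$ for

$$p=\tau p_0,\qquad p_0(k)=\prod_l\frac{k_l-k}{k_l(k+1)},\qquad0\le\tau\le1.\tag{13}$$

The readout $(1,0)$ realizes $h^*$. We have $|p_0|\le1$, and Lemma 3 gives regularity.

**Parts (a)–(c).** For (a), take $\tau=1$ and $k_l=q_lK$ for $l\le m$. Then $|p(K)|\ge cK^{-m}$. For $k\ge q_1K/2$ and every $l$,
$$|p(k)|\le CK^{-m-1}|k-q_lK|.$$
Under the rate $q_l$, the variance of $|S|$ is at most $K$, and $\Pr(|S|<q_1K/2)\le e^{-cK}$. Hence $\mathcal E_{\mathcal U}\le CK^{-2m-1}$.

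For (b), take the empty product and $\tau=\epsilon$. For (c), take $\tau=1$ and $k_l=\lceil q_lK\rceil$. In each case (12) gives the lower bound.

**Part (d).** Let $j\in[1,r]$ be the least index with $\Lambda_j\epsilon\ge K^{-j}$. It exists because $\Lambda_r\ge1$. The terms $j$ and $j-1$ of the minimum show that

$$\omega_{\pi,r}(\epsilon)\le2\min\{\Lambda_j\epsilon,\ K^{-(j-1)}\}.$$

The number $1/\Lambda_j$ is the infimum of $\mathbb E|P(1/|S|)|$ over polynomials of degree below $j$ with $P(1/K)=1$. Write $P(u)=\prod_{l=1}^{j-1}(1-c_lv)$, where $v=u-1/K$ and $c_l\in\mathbb C$. On the support of $\pi$ we have $|1-c_lv|=v\,|1/v-c_l|$. Projecting $c_l$ onto the real segment spanned by the values $1/v$ increases none of these factors. By compactness, the infimum is therefore attained at a polynomial with roots $1/k_l$, where $k_l\in[q_1K,q_2K]$.

Use these $k_l$ in (13). Then $p_0(k)$ is proportional to $P(1/k)\,(k/(k+1))^{j-1}$. Since $k/(k+1)$ increases,

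$$\mathbb E|p_0(|S|)|\le|p_0(K)|/\Lambda_j,\qquad|p_0(K)|\ge cK^{-(j-1)}.$$

Take $\tau=\min\{1,\Lambda_j\epsilon/|p_0(K)|\}$. Then $\epsilon_1\le\epsilon$ and $|p(K)|\ge c\,\omega_{\pi,r}(\epsilon)$, and (12) applies.

**Part (e).** Take $p(k)=\prod_{l\le m}\big((k-k_l)/K\big)$, with $k_l$ as in (a) or (c). Replacing $k$ by $\sum_iw_i$ gives a polynomial bounded by $2^m$ on the domain of Definition 3 with $\rho=1$. So the predictors are regular. Also $|p(K)|\ge c$. For $m$ sizes, $p(|S|)=0$. For $m$ rates, $|p(k)|\le|k-q_lK|/K$ for every $l$, so $\mathcal E_{\mathcal U}\le1/K$. ∎

## F Proof for Mask Extrapolation

We use the duality behind Smolyak's lemma in optimal recovery. Let $t\mapsto\Lambda t+\delta$ be a supporting line of $\omega$ at $\lambda\bar\epsilon$, so that $\Lambda,\delta\ge0$.

The profiles of $(M,\rho)$-regular functions form a bounded, convex, symmetric set $\mathcal A\subset\mathbb R^K$. Appendix C proves $|a(K)|\le\omega(\sum_{k\ge1}\pi(k)|a(k)|)$ on $\mathcal A$. Hence

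$$\sup_{a\in\mathcal A}\ \min_{\|w\|_\infty\le\Lambda}\Big[a(K)-\sum_{k\ge1}\pi(k)w_ka(k)\Big]\le\delta.$$

By the minimax theorem and symmetry, a single $w$ with $\|w\|_\infty\le\Lambda$ makes the bracket at most $\delta$ in absolute value on all of $\mathcal A$.

Let $f$ attain $\epsilon_1$, and define $e(x)$ as in Appendix B. Apply the last bound to the profile of $f^*\circ h^*$. Since $f$ is linear,

$$|f(\bar h(x))-f^*(h^*(x))|\le\Lambda e(x)+\delta.$$

Now repeat Appendix B with $\bar h$ and this affine bound, omitting the contraction step. The transfer term is $G_\phi(\Lambda\lambda\epsilon_1+\delta)\le G_\phi\,\omega(\lambda\bar\epsilon)$. ∎
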